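# Equilibrium uniqueness in decentralized epidemic management with opinion dynamics: counterexamples and a condition of optimal order in the horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game of Lindamulage De Silva, Lasaulce, Morărescu and Varma, in which $K$ regions fight an epidemic with physical measures and $N+1$ influence campaigns. Their main result asserts that a unique generalized Nash equilibrium (GNE) exists whenever every region gives positive weight to the global reproduction number. We show that existence and uniqueness can both fail, and we prove a replacement under mild positivity assumptions. Without coupled constraints, the equilibrium is unique, even among correlated equilibria, when a normalized ratio of private to global weights lies below an explicit threshold. For fixed $K$ this threshold is at least of order $1/N$, and seven-region games show that the order is optimal. With feasible coupled constraints, the same condition gives a unique normalized equilibrium. When regions pay only for their controls and for the global reproduction number, we determine the worst-case Price of Anarchy (PoA) of this equilibrium exactly. It is $K/(1+\log K)$ for equal global weights.

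## I. Introduction

During the Covid-19 pandemic, regional authorities often chose their own restrictions and ran their own information campaigns. Infections and opinions both cross borders, so these choices form a game. The cost of decentralization can be predicted from such a game only if one knows which equilibrium will be played.

Lindamulage De Silva, Lasaulce and Morărescu [2] analyzed a game of this kind without opinions, obtaining uniqueness under a diagonal dominance condition. With Varma [1], they added controlled opinion dynamics and coupled constraints. Proposition 1 of [1] states that the resulting game has exactly one GNE as soon as the global reproduction number enters every cost. The PoA is evaluated there by simulation. We know of no later analysis of this game.

Several tools used below are classical. Kingman [3] proved log-convexity of the spectral radius, and Friedland [4] and Nussbaum [5] studied its strictness. Logarithmic variables are standard in centralized epidemic control [6] and also appear in [1]. Monotonicity gives uniqueness of Nash equilibria [7] and of correlated equilibria [8], [9]. Horizon-dependent monotonicity conditions are known for differential games with strongly convex control costs [10]. Here the control costs are linear in the logarithmic variables, and the curvature comes from the spectral radius.

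Compared with [1], the contributions are as follows.

- First, we disprove Proposition 1 of [1] with two-region examples, one of which has no coupled constraint.
- Second, under Assumption 1 below, we prove existence whenever each region can always meet its own constraints. We also give an explicit condition for uniqueness of the normalized equilibrium, which is the only GNE when there are no coupled constraints.
- Third, we show that the dependence of this condition on the horizon is optimal up to a constant factor.
- Fourth, for the cost structure simulated in [1], we find the exact worst-case PoA for every vector of positive global weights.

Sec. II describes the model, Sec. III states the results, and Sec. IV applies them to the scenario of [1]. The proofs are in the Appendix.

## II. Problem statement

### A. Dynamical system model

There are $K\ge2$ regions and campaigns at times $t_0<\dots<t_N$. Between campaigns, the susceptible and infected fractions of Region $k$ satisfy
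$$\dot s_k=-\gamma_ks_k\sum_\ell M_{k\ell}(n)\,i_\ell,\qquad \dot i_k=-\dot s_k-\gamma_ki_k,$$
where $\gamma_k>0$ and
$$M_{k\ell}(n)=\frac{\beta^0_{k\ell}-u_{k\ell}+\theta_k(n)\widehat\beta_{k\ell}}{\gamma_k},\qquad \theta(n+1)=W(n)\theta(n),\qquad W_{k\ell}(n)=v_{k\ell}(n)p_{k\ell}(n).\tag{1}$$
Here $\theta_k(n)$ is the opinion of Region $k$. The region chooses $u_{k\ell}\in[u^{\min}_{k\ell},u^{\max}_{k\ell}]$ when $\beta^0_{k\ell}>0$, and $v_{k\ell}(n)\in[v^{\min}_{k\ell},v^{\max}_{k\ell}]$ when $p_{k\ell}(n)>0$. Absent edges carry no control.

**Assumption 1.**

(i) $B^0=[\beta^0_{k\ell}]$ is nonnegative and irreducible with positive diagonal, and $\widehat B=[\widehat\beta_{k\ell}]\ge0$ has the same zero pattern.

(ii) Each $P(n)=[p_{k\ell}(n)]$ is row-stochastic, and $\theta(0)\in(0,1]^K$.

(iii) $0\le u^{\min}_{k\ell}\le u^{\max}_{k\ell}<\beta^0_{k\ell}$ and $0<v^{\min}_{k\ell}\le v^{\max}_{k\ell}\le1$. □

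The positivity of the diagonal and of $\theta(0)$ is additional to the assumptions of [1], and holds in its simulations. The strict inequalities in (iii) are implicit in its change of variables.

### B. Generalized strategic form game model

We describe actions by the *efforts*
$$x_{k\ell}=-\log(1-u_{k\ell}/\beta^0_{k\ell}),\qquad z_{k\ell}(n)=-\log v_{k\ell}(n),$$
and write $\xi_k=(x_k,z_k)$. Let $\rho(n)$ be the spectral radius of $M(n)$. Put $R=\sum_{n=0}^{N+1}\rho(n)$ and $R_k(n)=\sum_\ell M_{k\ell}(n)$. The cost of [1] is
$$J_k=a_k\sum_\ell x_{k\ell}+c_k\sum_{n,\ell}z_{k\ell}(n)+b_kR+\sum_{n=0}^{N+1}\big(b_k^{\rm local}R_k(n)+d_k\theta_k(n)\big).\tag{2}$$
All weights are nonnegative, and $b_k$ stands for $b_k^{\rm global}$.

The control intervals, together with optional budgets on $\sum_\ell x_{k\ell}$ and $\sum_\ell z_{k\ell}(n)$, define a polytope $\mathcal X_k$, assumed nonempty. Let $\mathcal X=\prod_k\mathcal X_k$. The coupled constraints, or *caps*, of Region $k$ are
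$$R_k(n)\le R_k^{\max},\qquad\theta_k(n)\le\theta_k^{\max},\qquad0\le n\le N+1.$$
A game is *without caps* if all these bounds are infinite. Let $\mathcal C_k(\xi_{-k})$ be the set of $\xi_k\in\mathcal X_k$ meeting the caps of Region $k$. Let $\mathcal C\subseteq\mathcal X$ be the set of profiles meeting all caps.

*Remark 1.* The budgets are in the logarithmic form used in the Appendix of [1], which differs from its display (4). Our counterexamples have no budgets, so they apply to both versions.

## III. Generalized Nash equilibrium analysis

In Definition 1 of [1] each region respects its own caps, whereas the Appendix of [1] treats the caps as shared. We cover both readings.

**Definition 1.** A profile $\xi^\star\in\mathcal C$ is:

- a *GNE* if each $\xi_k^\star$ minimizes $J_k(\cdot,\xi^\star_{-k})$ over $\mathcal C_k(\xi^\star_{-k})$;
- a *shared GNE* if each $\xi_k^\star$ minimizes $J_k(\cdot,\xi^\star_{-k})$ subject to the profile staying in $\mathcal C$;
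- a *normalized equilibrium* (when all $b_k>0$) if $F(\xi^\star)^\top(\xi-\xi^\star)\ge0$ for all $\xi\in\mathcal C$, where $F=(b_k^{-1}\nabla_{\xi_k}J_k)_k$.

The last notion is Rosen's [7], with weights $1/b_k$.

### A. Existence and uniqueness analysis

For a matrix $M$ of the form (1), let $w$ and $r$ be positive left and right Perron vectors with $w^\top r=1$. Define
$$\mu=\min\ w_kr_k\widehat\beta_{kk}/\gamma_k,$$
the minimum being over $k$, all $u$ in the control intervals, and $\theta\in[0,1]^K$. It is positive by compactness. It does not depend on $N$, on the cost weights, or on the influence graph.

If all entries of $M$ stay in $[\underline m,\overline m]$ with $\underline m>0$, the eigenvector equations give the explicit bound $w_kr_k\ge(\underline m/\overline m)^2/K$.

Next, set
$$e_k=d_k+b_k^{\rm local}\sum_\ell\frac{\widehat\beta_{k\ell}}{\gamma_k},\qquad \chi=\max_{n,\ell}\sum_{j\ne\ell}p_{j\ell}(n),\qquad\bar v=\max_{k,\ell}v^{\max}_{k\ell}.$$
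Thus $e_k$ is the private weight of Region $k$ on its own opinion, and $\chi\le K-1$ is the largest influence of one region on the others. When all $b_k>0$, put
$$\varepsilon=\max_k\frac{e_k}{\mu b_k},\qquad \eta=\varepsilon\sqrt{2\chi}\,\sum_{i=1}^N\bar v^{\,i/2}\ \le\ \varepsilon\sqrt{2\chi}\,N.\tag{3}$$

**Lemma 1.** Under Assumption 1, $\theta_k(n)$, $R_k(n)$ and $R$ are smooth and log-convex in $\xi$. Hence each $J_k$ is jointly convex, and $\mathcal C$ is convex and compact. If all $b_k>0$ and $\eta<1$, there is $\underline\Lambda>0$ with
$$(F(\xi)-F(\xi'))^\top(\xi-\xi')\ge\underline\Lambda\|\xi-\xi'\|^2\qquad(\xi,\xi'\in\mathcal X).\tag{4}$$

**Proof.** See Appendix-A. ■

The main result is the following.

**Proposition 1.** Let Assumption 1 hold.

(i) If $\mathcal C_k(\xi_{-k})\neq\emptyset$ for all $k$ and all $\xi_{-k}\in\mathcal X_{-k}$, a GNE exists, whatever the nonnegative weights.

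(ii) If all $b_k>0$, $\eta<1$ and $\mathcal C\ne\emptyset$, there is exactly one normalized equilibrium $\xi^\star$. It is a shared GNE.

(iii) If the hypotheses of (ii) hold and there are no caps, $\xi^\star$ is the only GNE, and the point mass at $\xi^\star$ is the only correlated equilibrium. □

**Proof.** See Appendix-B. ■

The condition $\eta<1$ holds automatically if $b_k^{\rm local}=d_k=0$ for all $k$, or if the regions do not influence each other's opinions. If $\bar v<1$, then $\eta$ is bounded independently of $N$.

The next result shows that positivity of the $b_k$ alone gives neither uniqueness nor existence.

**Proposition 2.** For each property below, some game with $K=N=2$ and $b_1=b_2=1$ satisfies Assumption 1 and has that property.

(a) There are no caps, and there are at least two GNE.

(b) $\eta=0$, and there are at least two GNE.

(c) $\eta=0$, and there is a continuum of shared GNE.

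(d) $\eta=0$ and $\mathcal C\neq\emptyset$, but there is no GNE. □

**Proof.** See Appendix-C. ■

*Remark 2.* Proposition 1 of [1] is therefore false under either reading of the caps. Its proof treats products of influence controls along paths as free variables, each assigned to a single region. These products satisfy multiplicative relations and involve the controls of several regions, so the auxiliary game built from them is not equivalent to the original one. Moreover, the theorem of Rosen invoked there gives uniqueness only among normalized equilibria with fixed weights.

By (3), uniqueness holds without caps when $\varepsilon\sqrt{2\chi}\,N<1$. The factor $N$ cannot be replaced by any $o(N)$.

**Proposition 3.** For every $N\ge7056$, some game with $K=7$, all $b_k=1$ and no caps satisfies Assumption 1, has $\varepsilon<10^5/N$, and has at least two GNE.

Consequently, let $\varepsilon^\star(N)$ be the infimum of $\varepsilon$ over seven-region games without caps that satisfy Assumption 1, have all $b_k>0$, and have several GNE. Then
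$$\frac1{\sqrt{12}\,N}\le\varepsilon^\star(N)\le\frac{10^5}{N}\qquad(N\ge7056).\qquad\square$$

**Proof.** See Appendix-D. ■

The constants have not been optimized.

### B. Efficiency measures

Let $J=\sum_kJ_k$. By Lemma 1, minimizing $J$ over $\mathcal C$ is a convex problem in at most $K^2(N+2)$ variables. The formulation in [1] has more than $K^{N+2}$. Define
$$\mathrm{PoA}=J(\xi^\star)\big/\min_{\mathcal C}J.$$
Without caps, this is the quantity $\mathrm{PoA}_{uv}$ of [1].

**Proposition 4.** Let Assumption 1 hold and $\mathcal C\ne\emptyset$. Suppose $b_k>0$ and $b_k^{\rm local}=d_k=0$ for all $k$. Put $\kappa=\sum_kb_k/b_{\min}$. Then
$$\mathrm{PoA}\le\max\Big\{\frac{b_{\max}}{b_{\min}},\ \frac{\kappa}{1+\log\kappa}\Big\}.\tag{5}$$
For every $K$, $N$ and $(b_1,\dots,b_K)$, the right side is the supremum of the PoA over the remaining data, even among games without caps. For equal $b_k$ it is $K/(1+\log K)$. □

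**Proof.** See Appendix-E. ■

Ordinary convexity, as used for security investment games by Jiang, Anantharam and Walrand [11], would give the bound $\kappa$. The logarithmic gain comes from the tangent inequality for log-convex functions, which also underlies the $1/e$ rule for security investment [12].

### C. GNE determination algorithm

Let $\overline\Lambda$ be a Lipschitz constant of $F$ on $\mathcal X$, and let $\Pi_{\mathcal C}$ be the Euclidean projection. We use the standard projection method [13]:
$$\xi^{(j+1)}=\Pi_{\mathcal C}\big(\xi^{(j)}-\tau F(\xi^{(j)})\big).\tag{6}$$

**Proposition 5.** Under the hypotheses of Proposition 1(ii), for $0<\tau<2\underline\Lambda/\overline\Lambda^2$, iteration (6) converges geometrically to $\xi^\star$ from every point of $\mathcal C$. □

**Proof.** See Appendix-B. ■

Without caps, the projection splits into one projection per region.

## IV. Performance analysis of the Covid-19 scenario

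The simulations of [1] use ten regions, equal global weights, $b_k^{\rm local}=d_k=0$, positive $B^0$ and $\theta(0)$, and no caps. Suppose the global weight is positive and the control intervals satisfy Assumption 1(iii). Then $\eta=0$, so Proposition 1 supplies the uniqueness on which those simulations rely.

Proposition 4 gives
$$\mathrm{PoA}_{uv}\le\frac{10}{1+\log10}<3.03$$
for all admissible graphs, control prices and horizons. The largest value observed in [1] is about $2$. The larger ratios $\mathrm{PoA}_u$ and $\mathrm{PoA}_v$ reported there compare different action sets and are not covered by (5).

## V. Summary and conclusions

A common concern for the global reproduction number does not by itself make the outcome of decentralized management unique. Under Assumption 1 and without caps, it does so when it outweighs private concerns by a factor of order $N$, and this order is necessary in general. With caps, multiple equilibria occur even without private concerns, although the normalized equilibrium stays unique. The best constant in Proposition 3 and the exact PoA for $\varepsilon>0$ remain open.

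## Appendix

### A. Proof of Lemma 1

Fix a profile $\xi$ and a direction $h$. Dots denote derivatives along $t\mapsto\xi+th$ at $t=0$.

**Opinions.** A path of length $n$ is a sequence $\pi=(\pi_0,\dots,\pi_n)$ with positive weight
$$\omega(\pi)=\theta_{\pi_0}(0)\prod_{m=1}^nW_{\pi_m\pi_{m-1}}(m-1).$$
Its $m$th step carries the effort $z_{\pi_m\pi_{m-1}}(m-1)$, which belongs to Region $\pi_m$. Let $S_m(\pi)$ be the sum of the components of $h$ on the first $m$ steps, with $S_0=0$. Then
$$\theta_k(n)=\sum_{\pi_n=k}\omega(\pi),\qquad\ddot\theta_k(n)=\sum_{\pi_n=k}\omega(\pi)S_n(\pi)^2.$$
These sums are nonempty by Assumption 1(ii). So $\theta_k(n)$, $R_k(n)$ and the nonzero entries of $M(n)$ are sums of exponentials of affine functions, and hence log-convex.

Put $Q_n=\sum_k\ddot\theta_k(n)$ and $Q=\sum_{n=1}^{N+1}Q_n$. If the $z$-part of $h$ is nonzero, then $Q>0$: take a path whose last step carries an earliest nonzero component.

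**Spectral radius.** Fix $n$ and omit it. Since $M$ is irreducible, $\rho$ and suitably normalized $w,r$ are smooth. On the support of $M$, put
$$\psi_{k\ell}=\log M_{k\ell}+\log r_\ell-\log r_k,\qquad\varpi_{k\ell}=w_kM_{k\ell}r_\ell.$$
The $k$th row and the $k$th column of $\varpi$ both sum to $\rho w_kr_k$.

For every $k$ we have $\rho=\sum_\ell e^{\psi_{k\ell}}$. Differentiate, multiply by $w_kr_k$, and sum over $k$. Terms linear in the derivatives of $\log r$ cancel, because row and column sums agree. This gives
$$\dot\rho=\sum\varpi_{k\ell}\dot\psi_{k\ell}=\sum\varpi_{k\ell}\tfrac{d}{dt}\log M_{k\ell},\qquad \ddot\rho=\sum\varpi_{k\ell}\Big(\tfrac{d^2}{dt^2}\log M_{k\ell}+\dot\psi_{k\ell}^2\Big).\tag{7}$$
All terms in $\ddot\rho$ are nonnegative and $\sum\varpi_{k\ell}=\rho$. Cauchy–Schwarz gives $\rho\ddot\rho\ge\dot\rho^2$, which recovers Kingman's theorem. Thus $R$ is log-convex, and the first claims follow.

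From now on let $\xi\in\mathcal X$, so that $\theta(n)\in[0,1]^K$. Since $\psi_{kk}=\log M_{kk}$, the $(k,k)$ term of $\ddot\rho(n)$ equals $w_kr_k\ddot M_{kk}(n)$, which is at least $\mu\ddot\theta_k(n)$. Therefore
$$\ddot R\ge\ddot\rho(0)+\mu Q.\tag{8}$$
On the support of $M$, the constant $\theta_k(0)\widehat\beta_{k\ell}$ is positive, so $\log M_{k\ell}(0)$ has positive second derivative in $x_{k\ell}$. By (7), $\ddot\rho(0)>0$ if the $x$-part of $h$ is nonzero.

**Private terms.** Write
$$J_k=f_k(\xi_k)+b_kR+e_k\sum_n\theta_k(n),$$
where $f_k$ is convex. For a path of length $n$, let $D(\pi)$ be the sum of the components of $h$ on the steps that do *not* belong to the terminal region $\pi_n$. For a function $g$ on such paths, put $\|g\|_n^2=\sum_\pi\omega(\pi)g(\pi)^2$. The Jacobian $F'$ of $F$ satisfies
$$h^\top F'h\ \ge\ \ddot R+\sum_n\sum_\pi\frac{e_{\pi_n}}{b_{\pi_n}}\,\omega(\pi)S_n(S_n-D)\ \ge\ \ddot R-\varepsilon\mu\sum_n\sqrt{Q_n}\,\|D\|_n.\tag{9}$$

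Let $I_m=\mathbf 1\{\pi_m\ne\pi_n\}$. Since $I_n=S_0=0$, summation by parts gives
$$D=\sum_{m=1}^nI_m(S_m-S_{m-1})=\sum_{m=1}^{n-1}(I_m-I_{m+1})S_m.$$
If $\pi_m=\ell$ and $\pi_{m+1}=j$, then $I_m\ne I_{m+1}$ exactly when $j\ne\ell$ and $\pi_n\in\{j,\ell\}$.

Let $\Phi=W(n-1)\cdots W(m+1)$, the identity if $m=n-1$. Each factor has row sums at most $\bar v$, so the entries of $\Phi$ are at most $\bar v^{\,n-m-1}$. Hence
$$\|(I_m-I_{m+1})S_m\|_n^2=\sum_\ell\ddot\theta_\ell(m)\sum_{j\ne\ell}W_{j\ell}(m)(\Phi_{jj}+\Phi_{\ell j})\le2\chi\,\bar v^{\,n-m}Q_m.$$
By the triangle and Cauchy–Schwarz inequalities,
$$\sum_n\sqrt{Q_n}\,\|D\|_n\le\sqrt{2\chi}\sum_{i=1}^N\bar v^{\,i/2}\sum_{n=i+1}^{N+1}\sqrt{Q_nQ_{n-i}}\le\sqrt{2\chi}\,Q\sum_{i=1}^N\bar v^{\,i/2}.$$
With (8) and (9), this yields
$$h^\top F'(\xi)h\ge\ddot\rho(0)+(1-\eta)\mu Q.$$
For $\eta<1$, the right side is positive whenever $h\ne0$. By compactness, $h^\top F'(\xi)h\ge\underline\Lambda\|h\|^2$ on $\mathcal X$ for some $\underline\Lambda>0$. Integrating along segments gives (4). ■

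### B. Proof of Propositions 1 and 5

**Existence.** We use Debreu's theorem in the form of [14, Thm. 3.1]. A GNE exists under the following conditions:

- the $\mathcal X_k$ are nonempty, compact and convex;
- the $\mathcal C_k$ are upper and lower semicontinuous, with nonempty closed convex values;
- each $J_k$ is continuous, and quasi-convex in $\xi_k$.

By Lemma 1, $J_k$ is convex and the graph of $\mathcal C_k$ is compact and convex. Only lower semicontinuity remains to be checked.

For fixed $\zeta$, the function $\xi_{-k}\mapsto\operatorname{dist}(\zeta,\mathcal C_k(\xi_{-k}))$ is finite and convex on the polytope $\mathcal X_{-k}$. A finite convex function on a polytope is upper semicontinuous [15]. So if $\zeta\in\mathcal C_k(\xi_{-k})$ and $\xi'_{-k}\to\xi_{-k}$, then $\operatorname{dist}(\zeta,\mathcal C_k(\xi'_{-k}))\to0$. This proves (i).

**Uniqueness and convergence.** The normalized equilibria are the fixed points of the map in (6). By (4) and the nonexpansiveness of $\Pi_{\mathcal C}$, this map has Lipschitz constant at most
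$$(1-2\tau\underline\Lambda+\tau^2\overline\Lambda^2)^{1/2}<1.$$
Banach's theorem gives a unique fixed point and geometric convergence. Restricting the variational inequality to unilateral deviations and using convexity shows that $\xi^\star$ is a shared GNE. This proves (ii) and Proposition 5.

**Correlated equilibria.** Without caps, shared GNE and GNE coincide. Let the law of a random profile $\xi$ be a correlated equilibrium. Region $k$ then cannot gain by replacing $\xi_k$ with $\xi_k+t(\xi_k^\star-\xi_k)$, for $0<t\le1$.

Divide the resulting inequality by $tb_k$, let $t\downarrow0$, and sum over $k$. This gives $\mathbb E[F(\xi)^\top(\xi-\xi^\star)]\le0$. By (4) and the definition of $\xi^\star$, the integrand is at least $\underline\Lambda\|\xi-\xi^\star\|^2$. Hence $\xi=\xi^\star$ almost surely. This argument follows [8], [9]. Since every GNE is a correlated equilibrium, (iii) follows. ■

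### C. Proof of Proposition 2

We use a standard perturbation fact.

**(P)** If the spectral radius of a nonnegative matrix is an algebraically simple eigenvalue, then on nearby nonnegative matrices it agrees with a smooth function of the entries.

Take $\gamma_k=1$, $\theta(0)=(1,\frac14)$, a small $\iota\in(0,1]$, and
$$B^0=\begin{pmatrix}4&\iota\\\iota&3/4\end{pmatrix},\qquad\widehat B=\begin{pmatrix}1&\iota\\\iota&16\end{pmatrix},\qquad P(n)=\begin{pmatrix}1&0\\1&0\end{pmatrix}.$$
Let $u_{k\ell}\in[0,\beta^0_{k\ell}/2]$, $v_{11}\in[\frac12,1]$ and $v_{21}\in[\frac18,1]$. Set $a_k=80$ and $b_k^{\rm local}=d_1=0$.

Row sums give $\rho(n)<19$, so $R<76$. Each partial derivative of $\log M_{k\ell}(n)$ in an effort lies in $[-1,0]$. By (7), each partial derivative of $R$ lies in $(-76,0]$. Thus, in all cases below, an effort priced at $80$ strictly increases its owner's cost. In particular, best responses have $u=0$.

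**(a)** Take $c_1=6$, $c_2=500$, $d_2=2000$, and no caps. For $s\in\{1,\frac12\}$, let Region 1 play $(v_{11}(0),v_{11}(1),v_{11}(2))=(s,1,1)$, and let Region 2 play a best response. Then $\theta_1(m)=s$ for $m=1,2,3$.

The effort $z_{21}(m-1)$ affects only $\theta_2(m)$, whose range contains $[\frac18,\frac12]$. We have
$$\frac{\partial J_2}{\partial z_{21}(m-1)}=500-2000\,\theta_2(m)-\theta_2(m)\,\partial_{\theta_2}\rho(m),$$
and the last product lies in $[0,19)$ by (7). Hence $\theta_2(m)\in[0.24,0.25]$ for $m=1,2,3$.

For Region 1, $\partial J_1/\partial z_{11}(n)=6-g_n$, where
$$g_n=\sum_{m=n+1}^3\theta_1(m)\,\partial_{\theta_1}\rho(m)+\sum_{m=n+2}^3\theta_2(m)\,\partial_{\theta_2}\rho(m).$$
At $\iota=0$, $\rho=\max\{4+\theta_1,\frac34+16\theta_2\}$, and the second entry lies in $[4.59,4.75]$. By (P), the following hold as $\iota\to0$, uniformly in $\theta_2\in[0.24,0.25]$.

- If $s=1$, then $\nabla_\theta\rho\to(1,0)$ and $(g_0,g_1,g_2)\to(3,2,1)$. All three are below $6$.
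- If $s=\frac12$, then $\nabla_\theta\rho\to(0,16)$. So $g_0\ge7.68-o(1)$, $g_1\le4+o(1)$ and $g_2=o(1)$.

For small $\iota$, Region 1 satisfies its first-order conditions in both cases. By convexity, both profiles are GNE.

**(b)** Take $c_1=6$, $c_2=80$, $d_2=0$ and the single cap $\theta_2^{\max}=\frac14$. Region 2 makes the least effort meeting its cap, so $\theta_2(m)=\frac14$. The computation for Region 1 in (a) again gives two GNE.

**(c)** In (b), change $c_1$ to $80$. For any $s\in[\frac12,1]$, take
$$v_{11}=(s,1,1),\qquad v_{21}=\big(\tfrac14,\tfrac1{4s},\tfrac1{4s}\big).$$
Given the other's action, each region makes the coordinatewise least effort that keeps the profile in $\mathcal C$. All these profiles are shared GNE.

**(d)** In (c), set $P(0)=I$ and $v_{21},v_{22}\in[\frac13,1]$. The choice $v_{11}=(\frac12,1,1)$, $v_{22}(0)=1$, $v_{21}(1)=v_{21}(2)=\frac12$ lies in $\mathcal C$. In a GNE, however, Region 1 has no cap and plays $v_{11}=(1,1,1)$. Then $\theta_2(2)\ge\frac13$, so Region 2 has no feasible action. ■

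### D. Proof of Proposition 3

The lower bound follows from Proposition 1, (3) and $\chi\le6$.

For the upper bound, we build a game in which two regions repeatedly filter the same opinion flow, so that their efforts are almost perfect substitutes. Two other regions record which of them does the work. A final campaign reacts to this record and makes either division of labor self-sustaining.

**Data.** Let
$$L=\lfloor N/147\rfloor\ge48,\qquad\nu=48/L\le1,\qquad c=48L(1+\nu).$$
The regions are $A_\pm$, $C_\pm$, $H$, $O$ and $O'$, and $\sigma$ denotes a sign. Take $\gamma_k=b_k=1$, $b_k^{\rm local}=0$, $c_k=c$ and $B^0=\widehat B=2\cdot\mathbf 1\mathbf 1^\top$, with $u$ fixed at $0$. Set $d_{A_\pm}=2\nu$ and all other $d_k=0$.

With $\vartheta=2\theta$, we have $M=2(\mathbf 1+\theta)\mathbf 1^\top$ and $\rho=14+\sum_k\vartheta_k$. Also $w_kr_k=(1+\theta_k)/\sum_j(1+\theta_j)$, so $\mu=2/13$. Since $N<147\cdot\frac{49}{48}L$, we obtain $\varepsilon=624/L<10^5/N$.

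Initially $\vartheta_{O'}=2$ and all other $\vartheta_k=1$. Regions $O$ and $O'$ listen only to themselves.

All $v_{k\ell}$ are fixed at $1$, except on the pairs $(A_\sigma,H)$, $(A_\sigma,A_{-\sigma})$ and $(A_\sigma,C_\sigma)$. On these pairs $v=e^{s-\delta}$, with $|s|\le\delta$ on the first two and $|s|\le\delta/8$ on the third. The constants $\delta>0$ and $q_j,q_j'\in(0,1)$ are chosen below.

**Influence graph.** Put $H_0=1$. For $j=1,\dots,L$, the updates are
$$\begin{aligned}
X_{j\sigma}&:=\vartheta_{A_\sigma}(3j-2)=q_je^{s_{j\sigma}}H_{j-1}+1-q_j,\\
Y_{j\sigma}&:=\vartheta_{A_\sigma}(3j-1)=q'_je^{s'_{j\sigma}}X_{j,-\sigma}+1-q'_j,\\
H_j&:=\vartheta_H(3j)=\tfrac12(Y_{j+}+Y_{j-}).
\end{aligned}$$
Up to time $3L$, Region $C_\sigma$ keeps its opinion, except that in forming $\vartheta_{C_\sigma}(3j-1)$ it moves weight $1/(L+j)$ to $A_\sigma$. Its value then becomes $(L+\sum_{i\le j}X_{i\sigma})/(L+j)$. Next,
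$$\begin{aligned}
Z_\sigma&:=\vartheta_{C_\sigma}(3L+1)=\tfrac23H_L+\tfrac13\vartheta_{C_\sigma}(3L)=\tfrac23H_L+\tfrac16+\tfrac1{6L}\textstyle\sum_jX_{j\sigma},\\
G_\sigma&:=\vartheta_{A_\sigma}(3L+2)=\tfrac13\big(e^{s''_\sigma}Z_\sigma+Z_{-\sigma}+1\big).
\end{aligned}$$
Region $A_\sigma$ holds $G_\sigma$ at the $144L$ times $3L+2,\dots,147L+1$. In every update not specified above, a region copies $O$.

These updates come from row-stochastic matrices when $\delta$ is small. An update $qe^s\vartheta_\ell+1-q$ is obtained by giving weight $qe^\delta$ to $\ell$, weight $q(e^\delta-1)$ to $O'$, and the remainder to $O$. For $G_\sigma$, take $q=\frac13$ and move weight $\frac13$ from $O$ to $C_{-\sigma}$.

**Marginal costs.** Up to a constant, $J_{A_+}$ equals $\mathcal L$ minus $c$ times the sum of the $s$-variables of $A_+$, where
$$\mathcal L=\sum_{j,\sigma}\big(g_jX_{j\sigma}+\tfrac32Y_{j\sigma}\big)+\sum_\sigma(Z_\sigma+144L\,G_\sigma)+\nu\Big(\sum_j(X_{j+}+Y_{j+})+144L\,G_+\Big).$$
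The coefficient $\frac32$ includes the opinion of $H$. The constant $g_j\in[1,4]$ includes the opinions of $C_\sigma$ up to time $3L$, which contribute at most $3L$ terms, each at most $1/L$.

Consider the profiles
$$s_{j\sigma}=s'_{j\sigma}=\sigma t,\qquad s''_\sigma=-\sigma t/8,\qquad|t|\le\delta.\tag{10}$$
Dots now denote derivatives in $t$ at $0$. At $t=0$, all of $X,Y,H,Z,G$ equal $1$. By symmetry $H_j$ is even in $t$. Hence $\dot H_j=0$ and $\dot Z_+=\frac1{6L}\sum_jq_j$.

Let $\lambda^Z,\lambda^H,\lambda^Y,\lambda^X$ be the derivatives of $\mathcal L$ in the indicated states, including their effect on later states. Along (10), the chain rule gives
$$\begin{aligned}
&\lambda^Z_+=1+48L\big((1+\nu)e^{-t/8}+1\big),\qquad\lambda^Z_-=1+48L\big(e^{t/8}+1+\nu\big),\\
&\lambda^H_L=\tfrac23(\lambda^Z_++\lambda^Z_-),\qquad\lambda^Y_{j\sigma}=\tfrac32+\nu\mathbf 1_{\sigma=+}+\tfrac12\lambda^H_j,\\
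&\lambda^X_{j\sigma}=\alpha_{j\sigma}+q'_je^{-\sigma t}\lambda^Y_{j,-\sigma},\qquad\alpha_{j\sigma}:=g_j+\nu\mathbf 1_{\sigma=+}+\lambda^Z_\sigma/(6L),\\
&\lambda^H_{j-1}=q_j\big(e^t\alpha_{j+}+e^{-t}\alpha_{j-}+q'_j(3+\nu+\lambda^H_j)\big).
\end{aligned}\tag{11}$$
The derivatives of $\mathcal L$ in $s_{j+}$, $s'_{j+}$ and $s''_+$ are, respectively,
$$m_j=q_jH_{j-1}\big(e^t\alpha_{j+}+q'_j\lambda^Y_{j-}\big),\qquad m'_j=q'_j\big(q_jH_{j-1}+(1-q_j)e^t\big)\lambda^Y_{j+},\qquad m''=c\,e^{-t/8}Z_+.$$

**Choice of $q_j$ and $q'_j$.** In this step all quantities are evaluated at $t=0$. We have $17\le\alpha_{j+}\le30$ and $\alpha_{j-}=\alpha_{j+}-\nu$. Going backward from $j=L$, define
$$q'_j=\frac{c}{\lambda^Y_{j+}},\qquad q_j=\frac{c}{c+\alpha_{j+}-\nu q'_j}.$$
Then $m_j=m'_j=m''=c$.

Since $\lambda^Y_{L+}=\frac{13}6+\nu+32L(2+\nu)$ lies in $(c,\frac32c]$, we have $\frac23\le q'_L<1$. If $0<q'_j<1$, then $\frac c{c+30}\le q_j<1$, and (11) gives
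$$\lambda^H_{j-1}=2c-\nu q_j(1-q'_j)\in[2c-\nu,2c].$$
For $j\ge2$ it follows that $c<\lambda^Y_{j-1,+}\le c+3$, so $\frac c{c+3}\le q'_{j-1}<1$. By induction all the constants lie in $(0,1)$. Since $c\ge48L$,
$$\prod_{j=1}^Lq_jq'_j\ge\tfrac23e^{-33L/c}\ge\tfrac23e^{-33/48}>\tfrac13.\tag{12}$$

**Two equilibria.** From (11), $\dot\lambda^Z_++\dot\lambda^Z_-=-6\nu L$. Hence $\dot\lambda^H_L=-4\nu L=-192$ and $\dot\alpha_{j+}+\dot\alpha_{j-}=-\nu$. The latter cancels $\alpha_{j+}-\alpha_{j-}=\nu$ in the derivative of the last line of (11), leaving
$$\dot\lambda^H_{j-1}=q_jq'_j\dot\lambda^H_j.$$
By (12), $q'_j\dot\lambda^H_j\le-64$ for all $j$. Using $\dot\alpha_{j+}<0$ and $q_j\ge\frac c{c+30}>\frac34$, we obtain
$$\begin{aligned}
\dot m_j&=q_j\big(\alpha_{j+}+\dot\alpha_{j+}+\tfrac12q'_j\dot\lambda^H_j\big)\le q_j(30-32)<0,\\
\dot m'_j&=c(1-q_j)+\tfrac12q'_j\dot\lambda^H_j\le30-32<0,\\
\dot m''&=c\big(\tfrac1{6L}\textstyle\sum_jq_j-\tfrac18\big)>0.
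\end{aligned}$$
The functions $m_j,m'_j,m''$ of $t$ do not depend on $\delta$. So for small $\delta$ we have $m_j,m'_j<c<m''$ at $t=\delta$, and the reverse inequalities at $t=-\delta$.

At $t=\delta$, the variables $s_{j+}$ and $s'_{j+}$ are at their upper bounds, and the corresponding derivatives of $J_{A_+}$ are negative. The variable $s''_+$ is at its lower bound, and its derivative is positive. By convexity, $A_+$ plays a best response. The same holds at $t=-\delta$, with bounds and signs reversed.

Exchanging $+$ and $-$ preserves the game and sends $t$ to $-t$, so $A_-$ also plays a best response at both profiles. The other regions have a single action. Thus $t=\delta$ and $t=-\delta$ give two distinct GNE. ■

### E. Proof of Proposition 4

**Upper bound.** Let
$$E=\sum_kb_k^{-1}\Big(a_k\sum_\ell x_{k\ell}+c_k\sum_{n,\ell}z_{k\ell}(n)\Big).$$
This function is linear, and nonnegative on $\mathcal X$. We have $F=\nabla(E+R)$ and
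$$b_{\min}(E+\kappa R)\le J\le b_{\max}E+\kappa b_{\min}R.$$
Write $E^\star,R^\star$ for the values at $\xi^\star$. For $\xi\in\mathcal C$, put $t=(E(\xi)-E^\star)/R^\star$. The variational inequality gives $\nabla\log R(\xi^\star)^\top(\xi-\xi^\star)\ge-t$. By log-convexity, $R(\xi)\ge R^\star e^{-t}$. Therefore
$$J(\xi)\ge b_{\min}\big(E^\star+R^\star(t+\kappa e^{-t})\big)\ge b_{\min}\big(E^\star+(1+\log\kappa)R^\star\big).$$
Comparing term by term with $J(\xi^\star)\le b_{\max}E^\star+\kappa b_{\min}R^\star$ proves (5).

**Tightness.** Relabel so that $b_1=b_{\min}$ and $b_2=b_{\max}$. Take $\gamma_k=1$, $P(n)=I$, $\theta(0)=\mathbf 1$ and $\widehat B=\iota\mathbf 1\mathbf 1^\top$, with no caps or budgets. Efforts not mentioned below are fixed at $0$. Let $\mathbf e_k$ be the coordinate vectors. By (P), the two limits of $R$ below hold together with first derivatives as $\iota\to0$.

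First, take $B^0=\mathbf e_1\mathbf e_1^\top+\widehat B$, $x_{11}\in[0,\log\kappa]$ and $a_1=(1+s)(N+2)b_1$, with $s>0$. Then $R\to(N+2)e^{-x_{11}}$, so the GNE is $x_{11}=0$ for small $\iota$. Comparison with $x_{11}=\log\kappa$ gives
$$\liminf_{\iota\to0}\mathrm{PoA}\ge\frac{\kappa}{1+(1+s)\log\kappa}.$$
Letting $s\to0$ yields the second term of (5).

Second, take $B^0=\mathbf e_1\mathbf e_2^\top+\mathbf e_2\mathbf e_1^\top+\widehat B$ and $x_{12},x_{21}\in[0,X]$, with $X>1$. Then $R\to(N+2)e^{-(x_{12}+x_{21})/2}$. Put
$$g=\tfrac12(N+2)e^{-X/2},\qquad a_1=(1+1/X)b_1g,\qquad a_2=(1-1/X)b_2g.$$
For small $\iota$, the first-order conditions hold strictly at $(x_{12},x_{21})=(0,X)$, so this point is the GNE. Comparison with $(X,0)$ gives
$$\liminf_{\iota\to0}\mathrm{PoA}\ge\frac{(X-1)b_2+2\sum_kb_k}{(X+1)b_1+2\sum_kb_k}.$$
The right side tends to $b_{\max}/b_{\min}$ as $X\to\infty$. ■
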